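\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\ru}{\mathcal R_U}
\newcommand{\rw}{\mathcal R_W}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{On the path of global minimizers in Tikhonov continuation\\
for injective operators and almost all data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuation of Melicher and Vr\'abe\v{l}, which deforms a smooth, strongly convex penalty into the target penalty of a Tikhonov functional. They proved that the global minimizer moves continuously if it is unique for every value of the continuation parameter. This hypothesis can fail on an open set of data.

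We replace it by injectivity of the forward operator, a strongly continuous map between separable Hilbert spaces. For almost every datum the minimizer is then unique outside a countable set of parameters and has one-sided limits everywhere. The target penalty need only be convex and lower semicontinuous, with at least quadratic growth. If it is strongly convex and the operator is $C^2$ with injective derivative, then, under a domain and a boundedness condition, the path of reconstructions has finite length. If in addition the problem is unconstrained and the operator and both penalties are $C^{2,1}$, the path consists of finitely many $C^1$ arcs for almost every scaling of the regularization parameters.

The last two statements fail for operators of class $C^{1,1}$ and $C^{2,\theta}$, $\theta<1$, respectively. We apply the first two to magnetic induction tomography with penalties of bounded variation type.
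\end{abstract}

\section{Introduction}\label{sec:intro}

This paper describes how the global minimizers of a non-convex Tikhonov functional move when its penalty is deformed.

Let $F:\D(F)\subseteq W\to V$ be a non-linear forward operator and let $v\in V$ be a noisy datum. Tikhonov regularization \cite{EHN} replaces the ill-posed equation $F(u)=v$ by the minimization of
\begin{equation}\label{eq:tikh}
 \|F(u)-v\|^2+\alpha\ru(u).
\end{equation}
The penalty $\ru$ is infinite outside a subspace $U$ of $W$, for instance a space of functions of bounded variation. Melicher and Vr\'abe\v{l} \cite{MV} proposed to reach a global minimizer of \eqref{eq:tikh} from a problem with a milder penalty $\rw$, through the family
\begin{equation}\label{eq:family}
 \T_\lambda(u,w)=\|F(z)-v\|^2+\lambda\alpha\ru(u)+(1-\lambda)\beta\rw(w),
 \qquad z=\lambda u+(1-\lambda)w\in\D(F),
\end{equation}
where $\lambda$ runs from $0$ to $1$.

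Their main result \cite[Theorem 2.1]{MV} concerns reflexive spaces, a strongly continuous $C^1$ operator, strongly convex $C^2$ penalties with $\ru\ge\rw$, and $\alpha\ge\beta>0$. It states that \emph{if the global minimizer is unique for every $\lambda$}, then $w$ is continuous on $[0,1)$ and $u$ is continuous on $(0,1]$. The authors call the uniqueness condition strong and ask for a deeper analysis with respect to $\lambda$. The condition can in fact fail on an open set of data even when $F$ is an analytic diffeomorphism (Remark \ref{rem:simple}). Moreover, the penalty that motivated the method must be smoothed before the theorem applies.

\subsection{Continuation without uniqueness}

We assume instead that $F$ is injective. The noise in $v$ then rules out irregular behaviour along the whole path. We work in separable Hilbert spaces, with a strongly continuous $F$, a strongly convex $C^2$ penalty $\rw$, and a convex lower semicontinuous $\ru$ of at least quadratic growth. No ordering of the penalties or of $\alpha,\beta$ is required. Theorem \ref{thm:main} recovers the theorem of \cite{MV} and proves the following for almost every $v$, in the sense of Gaussian measures.
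\begin{itemize}
\item The minimizer is unique and continuous at all but \emph{countably many} $\lambda$, and it has one-sided limits everywhere. No derivative of $F$ or $\ru$ is used.
\item Suppose also that $F$ is $C^2$ with injective derivative, that $\ru$ is strongly convex with domain in $\D(F)$, and that $\rw''$ is bounded on bounded sets. Then $u$ and $z$ have \emph{finite length}, jumps included, up to $\lambda=1$. The penalty $\ru$ may still be non-smooth and the constraint may be active.
\item Suppose further that the problem is unconstrained, that $U$ is a separable Hilbert space, and that $F,\ru,\rw$ are locally $C^{2,1}$. Then, for almost every common scaling of $\alpha$ and $\beta$, the path consists of \emph{finitely many} $C^1$ arcs.
\end{itemize}
Theorem \ref{thm:sharp} shows that $C^2$ cannot be lowered to $C^{1,1}$, and that $C^{2,1}$ cannot be lowered to $C^{2,\theta}$ for any $\theta<1$.

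The main observation is that the minimal value is semiconcave jointly in the datum and in $\sqrt{1-\lambda}$. This bounds the variation of each coordinate of $F(z)$ along almost every path. For a $C^2$ operator, finitely many of these coordinates control the minimizer in norm.

Section \ref{sec:main} contains the main theorem and its proof. Section \ref{sec:sharp} gives the counterexamples and a review of earlier work. Section \ref{sec:mit} treats piecewise-constant conductivities in magnetic induction tomography (MIT).

\section{Continuation approach for almost every datum}\label{sec:main}

The letters $c$ and $C$ denote positive constants that may change from line to line. Derivatives of functionals on Hilbert spaces are identified with gradients. Our standing assumptions are the following.
\begin{enumerate}
\item[(B1)] $V$ and $W$ are real separable Hilbert spaces. The Banach space $U$ is continuously embedded in $W$, and $U=W$ is allowed.
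\item[(B2)] $\D(F)$ is closed and convex. The map $F$ is strongly continuous: $z_k\wto z$ implies $F(z_k)\to F(z)$.
\item[(B3)] $\rw:W\to[0,\infty)$ is $C^2$ and $(\rw''(w)h,h)\ge c\|h\|^2$ for all $w,h\in W$.
\item[(B4)] $\ru:W\to[0,\infty]$ is convex and lower semicontinuous, and $\ru(u)\ge c\|u\|_W^2-C$. Its domain $\D(\ru)$ lies in $U$ and contains a point $u_0\in\D(F)$.
\end{enumerate}
The finer statements use three more conditions.
\begin{enumerate}
\item[(B5)] $\ru(\frac{u+u'}2)\le\frac12\ru(u)+\frac12\ru(u')-c\|u-u'\|_U^2$ for all $u,u'\in\D(\ru)$.
\item[(B6)] $F$ extends to a strongly continuous $C^2$ map on an open neighbourhood of $\D(F)$, and $F'(z)$ is injective for $z\in\D(F)$. Moreover, $\D(\ru)\subseteq\D(F)$ and $\rw''$ is bounded on bounded sets.
\item[(B7)] $\D(F)=W$, and $\D(\ru)=U$ is a separable Hilbert space. The maps $F$, $\rw$ and $\ru:U\to\RR$ have locally Lipschitz second derivatives.
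\end{enumerate}
The assumptions of \cite{MV} imply (B1)--(B5), except for separability. Indeed, there $\rw''(0)$ defines an equivalent scalar product on $W$, and the extension of $\ru$ by $+\infty$ is lower semicontinuous because $U$ is reflexive. We use separability only in statements about almost every datum.

Minimizers are global unless called local. The variable $u$ is absent for $\lambda=0$, and $w$ is absent for $\lambda=1$. For $0<\lambda<1$ a minimizer $(u,w)$ is determined by its $z$, because $u$ minimizes the strictly convex function
\begin{equation}\label{eq:split}
 u'\mapsto\lambda\alpha\ru(u')+(1-\lambda)\beta\rw\Big(\frac{z-\lambda u'}{1-\lambda}\Big).
\end{equation}
Let $m(\lambda,v)$ be the minimal value of \eqref{eq:family}, let $M(\lambda,v)$ be the set of all $z$ that come from minimizers, and put
\[
 \J=\{\lambda\in[0,1]:\ M(\lambda,v)\text{ has more than one element}\},\qquad \Phi(z)=\|F(z)-v\|^2 .
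\]
A \emph{path} is any choice of a minimizer for each $\lambda$. The \emph{length} of a function is its total variation. When $\lambda_k\to\lambda$, convergence of minimizers means that
\begin{equation}\label{eq:conv}
 z_k\wto z;\qquad w_k\to w\ \text{ if }\lambda<1;\qquad
 u_k\wto u\text{ in }W\text{ and }\ru(u_k)\to\ru(u)\ \text{ if }\lambda>0 .
\end{equation}

A property holds for \emph{almost every} $v$ if it holds almost surely for each non-degenerate Gaussian measure $\gamma$ on $V$, with arbitrary mean. For pairs $(t,v)\in(0,\infty)\times V$ we use the measures $\mathrm dt\otimes\gamma$. In the proofs we fix $\gamma$ and an orthonormal eigenbasis $(e_j)$ of its covariance. Let $\Pi_n$ be the orthogonal projection onto $V_n=\operatorname{span}\{e_j:j\le n\}$. Since $\gamma$ is a product measure in this basis, a measurable set is null if its sections parallel to one $e_j$, or to one $V_n$, are all Lebesgue null.

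We begin with a compactness statement of the usual kind, cf.\ \cite{EHN,MV}.

\begin{lemma}[compactness]\label{lem:comp}
Assume (B1)--(B4). Minimizers exist, and $m$ is continuous in $(\lambda,v,\alpha,\beta)\in[0,1]\times V\times(0,\infty)^2$. If these parameters converge, then any corresponding minimizers have a subsequence that converges in the sense of \eqref{eq:conv} to a minimizer of the limit problem. Under (B5) we also have $z_k\to z$ in $W$ and, if $\lambda>0$, $u_k\to u$ in $U$.
\end{lemma}

\begin{proof}
The pair $(u_0,u_0)$ has finite value. The functional is coercive and weakly sequentially lower semicontinuous on a closed convex set, so a minimizer exists.

Let $m_k$ and $m$ be the minimal values along the sequence and at the limit. Take a minimizer $(u,w)$ of the limit problem, with $u=u_0$ if $\lambda=0$. We test the $k$-th problem with $(u,(z-\lambda_ku)/(1-\lambda_k))$ if $\lambda<1$, and with $(u,u)$ if $\lambda=1$. This gives $\limsup m_k\le m$.

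Consequently the minimizers satisfy $\lambda_k\|u_k\|_W^2+(1-\lambda_k)\|w_k\|^2\le C$. In particular, $\lambda_ku_k\to0$ if $\lambda=0$, and $(1-\lambda_k)w_k\to0$ if $\lambda=1$. Along a subsequence, $z_k$ and the variables present in the limit converge weakly to an admissible point. Each of the three non-negative terms of \eqref{eq:family} has lower limit at least its value at that point. Their sum has upper limit at most $m$. Hence the point is a minimizer and each term converges.

If $\lambda<1$, then $\rw(w_k)\to\rw(w)$, and (B3) gives $w_k\to w$. If $\lambda>0$, then (B5) for $u_k$ and $u$, together with $\liminf\ru(\frac{u_k+u}2)\ge\ru(u)$, gives $u_k\to u$ in $U$. Norm convergence of $z_k$ follows.
\end{proof}

The gradient of a convex function is locally of bounded variation \cite{EG}. We need a version along lines that admits every point and every subgradient.

\begin{lemma}[variation of subgradients]\label{lem:convex}
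Let $h$ be convex and $L$-Lipschitz on a bounded rectangle $(a,b)\times(-2,2)$. Then for almost every $s\in(-1,1)$
\[
 \sup\Big\{\sum_{i=1}^N|p_i-p_{i-1}|:\ N\ge1,\ a<\ell_0<\dots<\ell_N<b,\ p_i\in\partial_sh(\ell_i,s)\Big\}<\infty ,
\]
where $\partial_sh(\ell,s)$ is the subdifferential of $h(\ell,\cdot)$ at $s$.
\end{lemma}

\begin{proof}
Put $D_r(\ell,s)=h(\ell+r,s)+h(\ell-r,s)+h(\ell,s+r)+h(\ell,s-r)-4h(\ell,s)$. Let $g$ be an affine support of $h$ at $(\ell,s)$, with slope $\bar p$ in $s$. Then $0\le h-g\le D_r(\ell,s)$ at the four neighbouring points, and therefore on their convex hull. If $|\ell'-\ell|\le r/2$, this hull contains $(\ell',s\pm r/2)$. Hence
\[
 |p-\bar p|\le2D_r(\ell,s)/r\qquad\text{for all }p\in\partial_sh(\ell',s).
\]

Let $r=(b-a)/k$ and $S_k(s)=\frac4r\sum_{j=2}^{k-2}D_r(a+jr,s)$. The $j$-th term bounds the oscillation of $\partial_sh(\cdot,s)$ on the closed cell of length $r$ centred at $a+jr$. Fix $\ell_0<\dots<\ell_N$. For large $k$ the cells cover $[\ell_0,\ell_N]$, and each meets at most two of the intervals $[\ell_{i-1},\ell_i]$. So the supremum is at most $2\liminf_kS_k(s)$.

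The second differences in $\ell$ telescope to at most $2Lr$. Each second difference in $s$ has integral at most $2Lr^2$ over $(-1,1)$. Thus $\int_{-1}^1S_k\,\mathrm ds\le16L+8L(b-a)$, and Fatou's lemma finishes the proof.
\end{proof}

We call an open interval $I\subseteq(0,1)$ \emph{tame} if, for every compact $K\subset V$, the quantities $\ru(u)$, $\rw(w)$, $\|\rw'(w)\|$ and $\|\rw''(w)\|$ are bounded over all minimizers with $\lambda\in I$ and $v\in K$. Then $\|u\|_W$ and $\|w\|$ are bounded too. By Lemma \ref{lem:comp}, $I$ is tame whenever its closure lies in $(0,1)$. Define
\[
 \Var_j(I,v)=\sup\Big\{\sum_{i=1}^N|(F(z_i)-F(z_{i-1}),e_j)|:\ N\ge1,\ \lambda_0<\dots<\lambda_N\text{ in }I,\ z_i\in M(\lambda_i,v)\Big\}.
\]

\begin{lemma}[variation of the observations]\label{lem:var}
Assume (B1)--(B4) and let $I$ be tame. For $\gamma$-almost every $v$, all $\Var_j(I,v)$ are finite, and $F$ is constant on each of $M(0,v)$ and $M(1,v)$. The set of $(v,\alpha,\beta)$ for which these properties fail is a Borel set.
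\end{lemma}

\begin{proof}
The set $\{\Var_j>a\}$ is a countable union of sets of the following form: there is a chain with $N$ steps in a fixed compact subinterval of $I$, with gaps at least $1/k$ and sum at least $a+1/k$. These sets are closed by Lemma \ref{lem:comp}. Likewise, the condition that $(F(z),e_j)$ takes two values on $M(0,v)$, or on $M(1,v)$, defines an $F_\sigma$ set. It therefore suffices to fix $j$ and argue on each segment $v_s=v+se_j$, $|s|\le2$.

For fixed $\lambda$, the function $s\mapsto\|v_s\|^2-m(\lambda,v_s)$ is a supremum of affine functions. Every $z\in M(\lambda,v_s)$ yields its subgradient $2(F(z),e_j)$. A convex function of one variable is differentiable almost everywhere, which proves the claim about $\lambda=0$ and $\lambda=1$.

Now let $(u,w)$ be a minimizer for $\lambda\in I$ and $v_s$. We keep $u$ and $z$ fixed and let $q(\lambda')$ be the value of \eqref{eq:split} at $u$, with $\lambda'$ in place of $\lambda$. This is a $C^2$ function, and at $\lambda'=\lambda$
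\[
 q'=\alpha\ru(u)-\beta\rw(w)+\beta(\rw'(w),w-u),\qquad
 q''=\frac{\beta\,(\rw''(w)(w-u),w-u)}{1-\lambda}.
\]
The substitution $\lambda=1-\ell^2$ removes the singular factor. Indeed, the first two derivatives of $q(1-\ell^2)$ are $-2\ell q'$ and $4\ell^2q''-2q'$. By tameness their absolute values are smaller than a constant $\kappa$ independent of $\lambda$, $s$ and the minimizer. Put
\[
 h(\ell,s)=\kappa\ell^2+\|v_s\|^2-m(1-\ell^2,v_s),\qquad \ell>0,\quad 1-\ell^2\in I,\quad|s|<2 .
\]
By the definition of $m$,
\[
 h(\ell',s')\ge\kappa\ell'^2-q(1-\ell'^2)+2(F(z),v_{s'})-\|F(z)\|^2 ,
\]
with equality at $(\ell,s)$. The right-hand side is convex near that point. So the continuous function $h$ has a local affine support at every point, and hence it is convex. The slopes of these supports are uniformly bounded, so $h$ is Lipschitz. Since $2(F(z),e_j)\in\partial_sh(\ell,s)$, Lemma \ref{lem:convex} applies.
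\end{proof}

The next lemma lets us return from the observations to the minimizer.

\begin{lemma}[reduction to finitely many observations]\label{lem:finite}
Assume (B1), (B2) and (B6), and let $F$ be injective on $\D(F)$. Then $\Phi''(z)$ is compact for every $z\in\D(F)$. For every compact $K\subset\D(F)$ and $\eps>0$ there is $n$ such that, for all $z,z'\in K$,
\begin{equation}\label{eq:finite}
 |(\Phi'(z)-\Phi'(z'),z-z')|\le\eps\|z-z'\|^2+n\|\Pi_n(F(z)-F(z'))\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
As $r\to0$, the functions $h\mapsto2r^{-2}[\Phi(z+rh)-\Phi(z)-r(\Phi'(z),h)]$ converge to $(\Phi''(z)h,h)$ uniformly on bounded sets. So this quadratic form is weakly sequentially continuous. By polarization, $(\Phi''(z)h_k,h_k')\to0$ for any two weakly null sequences. The choice $h_k'=\Phi''(z)h_k$ proves compactness.

Suppose that for each $n$ a pair $z_n\ne z_n'$ violates \eqref{eq:finite}. Along a subsequence, $z_n\to z$, $z_n'\to z'$ and $h_n=(z_n-z_n')/\|z_n-z_n'\|\wto h$. The closed convex hull of $K$ is compact, so $\Phi'$ is Lipschitz on it. Therefore
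\[
 \|\Pi_n(F(z_n)-F(z_n'))\|\le Cn^{-1/2}\|z_n-z_n'\| .
\]
This gives $F(z)=F(z')$, and so $z=z'$. After division by $\|z_n-z_n'\|$ it also gives $(F'(z)h,e_j)=0$ for all $j$, and so $h=0$. The failure of \eqref{eq:finite} now yields $\eps\le|(\Phi''(z)h_n,h_n)|+o(1)\to0$, a contradiction.
\end{proof}

Our last lemma excludes degenerate local minimizers for all $\lambda$ at once. It adapts an argument from the theory of conjugate points, see Section \ref{sec:sota}.

\begin{lemma}[non-degeneracy]\label{lem:nondeg}
Let $X$ be a separable Hilbert space. Let $G:X\times(0,1)\to V$ and $Q:X\times(0,1)\to\RR$ have locally Lipschitz second derivatives. For $p=(x,\lambda,t,v)$ with $t>0$ put
\[
 T(p)=\|G(x,\lambda)-v\|^2+tQ(x,\lambda),\qquad E(p)=\nabla_xT(p),\qquad H(p)=\nabla_x^2T(p).
\]
Suppose that every $H(p)$ is Fredholm and that $G_x$ is injective on $\ker H(p)$. Then for almost every $(t,v)$ the operator $H$ is invertible at all local minimizers of $T(\cdot,\lambda,t,v)$, for all $\lambda\in(0,1)$.
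\end{lemma}

\begin{proof}
The function $\nu(p)=\inf_{\|k\|=1}(H(p)k,k)$ is locally Lipschitz. If $\nu(p)=0$, the Fredholm property shows that $\ker H(p)$ is non-trivial and finite-dimensional, and that
\begin{equation}\label{eq:gap}
 (H(p)k,k)\ge c_p\dist(k,\ker H(p))^2\qquad\text{for some }c_p>0 .
\end{equation}
Let $S$ be the set of $p$ such that $\nu(p)=0$ and $x$ is a local minimizer. It is an $F_\sigma$ set. The projections of its relatively open subsets are therefore Souslin sets, and so they are measurable for the completion of $\mathrm dt\otimes\gamma$ \cite{Bog}. By separability, it suffices to fix $p_0=(x_0,\lambda_0,t_0,v_0)\in S$ and show that a neighbourhood of $p_0$ in $S$ has null projection to $(t,v)$.

\emph{A direction in which $\nu$ decreases.}
Let $\Xi=(0,0,t_0,v_0-G(x_0,\lambda_0))$. Both $E$ and $H$ are affine in $(t,v)$, and differentiation gives
\[
 E'(p_0)\Xi=E(p_0)=0,\qquad H(p+r\Xi)=H(p)+r\dot H(p),\qquad \dot H(p_0)=H(p_0)-2G_x^*G_x ,
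\]
with $\dot H$ continuous. Thus $\dot H(p_0)$ is negative definite on $\ker H(p_0)$. Let $p$ be close to $p_0$. By \eqref{eq:gap} at $p_0$, a unit vector $k$ that nearly attains $\nu(p)$ is close to this kernel, and so $(\dot H(p)k,k)\le-c$. Hence $\nu(p+r\Xi)\le\nu(p)-cr$ for $r\ge0$. Since $\nu$ is Lipschitz near $p_0$, there is $\rho>0$ such that, with a smaller $c$,
\begin{equation}\label{eq:cone}
 \nu(p+r\Xi')\le\nu(p)-cr\qquad\text{if }\ \|p-p_0\|<\rho,\quad\|\Xi'-\Xi\|<\rho,\quad0\le r<\rho .
\end{equation}

\emph{Finite-dimensional sections.}
Put $P_n=X\times\RR^2\times V_n$. A vector $k$ orthogonal to $E'(p_0)P_n$ satisfies $H(p_0)k=0$ and $\Pi_nG_xk=0$. For $n$ at least some $n_0$ this forces $k=0$. The restriction $E'(p_0)|_{P_n}$ is Fredholm of index $\dim V_n+2$. So it is onto, and its kernel $Y_n$ has dimension $\dim V_n+2$. We project $\Xi$ onto $P_n$ and correct the result with a bounded right inverse of $E'(p_0)|_{P_{n_0}}$. This gives $\Xi_n\in Y_n$ with $\Xi_n\to\Xi$. Fix $n$ such that $\|\Xi_n-\Xi\|<\rho$.

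By the implicit function theorem, the zeros of $E$ near $p_0$ are the points
\[
 \Theta(y,v')=p_0+y+v'+\vartheta(y,v').
\]
Here $y\in Y_n$ and $v'\in V_n^\perp$ range over small balls. The $C^1$ map $\vartheta$ takes values in $P_n\ominus Y_n$, and $\vartheta$ and $\vartheta_y$ vanish at $(0,0)$. We shrink the balls so that $\Theta$ is Lipschitz, $\|\Theta-p_0\|<\rho$, $\|\Theta_y\Xi_n-\Xi\|<\rho$, and $\Theta_y$ maps $Y_n$ isomorphically onto $P_n\cap\ker E'(\Theta)$.

Fix $v'$. The Lipschitz function $\nu(\Theta(\cdot,v'))$ decreases at rate at least $c$ in the direction $\Xi_n$, by \eqref{eq:cone}. Its zero set is therefore a locally Lipschitz graph, in this direction, over an open subset of a hyperplane of $Y_n$. Let $\chi$ be the parametrization of this graph, followed by $\Theta(\cdot,v')$ and by the projection to $(t,\Pi_nv)$. It is a locally Lipschitz map between spaces of the same dimension $\dim V_n+1$.

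Call a point \emph{regular} if the graph is differentiable there and $\chi'$ is invertible. By Rademacher's theorem and the area formula \cite{EG}, $\chi$ maps the non-regular points onto a null set. By Fubini's theorem it remains to show that a point $p$ arising from a regular point does not belong to $S$.

\emph{Regular points are not local minimizers.}
Let $Z$ be the image under $\Theta_y$ of the tangent space of the graph. It is a hyperplane of $P_n\cap\ker E'(p)$, complementary to $\Xi'=\Theta_y\Xi_n$. We regard $\ker H(p)$ as a subspace of $P_n\cap\ker E'(p)$ by setting the $(\lambda,t,v)$-components to zero. Since $\chi'$ is injective, this subspace meets $Z$ only in $0$. So $\ker H(p)$ is spanned by one unit vector $k$. After a change of sign, $k=\zeta+a\Xi'$ with $\zeta\in Z$ and $a>0$.

There are points $p_r=p+r\zeta+o(r)$ with $\nu(p_r)=0$. As $p+rk=p_r+ar(\Xi'+o(1))$, inequality \eqref{eq:cone} gives $\nu(p+rk)\le-car$ for small $r>0$. Put $B=H(p+rk)-H(p)$, so that $\|B\|=O(r)$. If a unit vector $k'$ has distance $d$ from $\RR k$, then \eqref{eq:gap} gives
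\[
 (H(p+rk)k',k')\ge c_pd^2+(Bk,k)-4\|B\|d\ge(Bk,k)-4\|B\|^2/c_p .
\]
Taking the infimum over $k'$, we obtain for small $r>0$
\[
 \frac{\mathrm d^2}{\mathrm dr^2}T(p+rk)=(Bk,k)\le-car+O(r^2)<0 .
\]
Since $E(p)=0$, it follows that $T(p+rk)<T(p)$. Thus $p\notin S$.
\end{proof}

We can now state the main result. Limits are understood in the sense of \eqref{eq:conv}. Under (B5) they are limits in norm.

\begin{theorem}[dependence on $\lambda$ without uniqueness]\label{thm:main}
Assume (B1)--(B4) and let $\alpha,\beta>0$.
\begin{enumerate}
\item[(i)] For every $v$, every path is continuous at each $\lambda\in[0,1]\setminus\J$.
\item[(ii)] Let $F$ be injective on $\D(F)$. For almost every $v$, the set $\J$ is at most countable and contains neither $0$ nor $1$. Every path has one-sided limits everywhere. These limits are minimizers and do not depend on the path.
\item[(iii)] Let $F$ be injective on $\D(F)$ and assume (B5) and (B6). For almost every $v$ and every path, the functions
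\[
 u:(0,1]\to U,\qquad z:[0,1]\to W,\qquad w:[0,b]\to W\quad(b<1)
\]
have finite length.
\item[(iv)] Let $F$ be injective and assume (B5)--(B7). For almost every $(t,v)$, the problem with parameters $t\alpha,t\beta$ has a finite set $\J$. On each component of $[0,1]\setminus\J$ the path $(u,w)$ extends to a $C^1$ map from the closure of that component to $U\times W$.
\end{enumerate}
\end{theorem}

The case $\J=\emptyset$ of part (i) contains \cite[Theorem 2.1]{MV}. The local correctness result \cite[Corollary 2.1]{MV} now holds without the uniqueness hypothesis, and with a rate.

\begin{corollary}\label{cor:rate}
In the situation of (ii), for almost every $v$ the functional \eqref{eq:tikh} has a unique minimizer $u_\alpha$, and along every path $u(\lambda)$ converges to it as $\lambda\to1$. In the situation of (iii), $\|u(\lambda)-u_\alpha\|_U=O(\sqrt{1-\lambda})$ for almost every $v$. In the situation of (iv), $\|u(\lambda)-u_{t\alpha}\|_U=O(1-\lambda)$ for almost every $(t,v)$.
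\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) This follows from Lemma \ref{lem:comp}, since only one limit of a subsequence is possible.

(ii) Let $v$ satisfy the conclusions of Lemma \ref{lem:var} for all intervals $I$ with rational endpoints in $(0,1)$. By injectivity, $0,1\notin\J$.

Suppose that $\{(F(z),e_j):z\in M(\lambda,v)\}$ has diameter greater than $\eps$ at $N$ points $\lambda\in I$. Going from left to right, we can choose each value at distance at least $\eps/2$ from the previous one. So $(N-1)\eps/2\le\Var_j(I,v)$. Hence $F$ is constant on $M(\lambda,v)$ for all but countably many $\lambda$, and $\J$ is at most countable.

Suppose that two sequences of minimizers, whose parameters approach $\lambda\in(0,1)$ from the same side, have limits $z\ne z'$. Then $(F(z)-F(z'),e_j)\ne0$ for some $j$. Interlacing the sequences gives $\Var_j(I,v)=\infty$ for every $I\ni\lambda$, which is excluded. Together with Lemma \ref{lem:comp} this proves the claim about one-sided limits. At $0$ and $1$ it follows from (i).

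(iii) Let $(u,w)$ be a minimizer with $0<\lambda<1$ and put $\xi=\beta\rw'(w)$. Varying $u$ with $z$ fixed, and then $z$ with $u$ fixed, we get
\begin{equation}\label{eq:opt}
 \xi\in\alpha\,\partial\ru(u),\qquad(\Phi'(z)+\xi,z'-z)\ge0\quad\text{for all }z'\in\D(F).
\end{equation}

We first show that the whole interval $(0,1)$ is tame. Let $v$ range over a compact set. For $\lambda\le1/2$ the components $w$ lie in a compact set, by Lemma \ref{lem:comp}. From \eqref{eq:opt} we have $\alpha\ru(u)\le\alpha\ru(u_0)+\|\xi\|\,\|u-u_0\|_W$. By the quadratic growth in (B4), this bounds $\ru(u)$.

For $\lambda\ge1/2$ the values $\ru(u)$ are bounded, and $u$ and $z$ lie in a compact convex subset of $\D(F)$. On this set $\rw$ is bounded and $\Phi$ is Lipschitz, uniformly in $v$. The pair $(u,u)$ is admissible, and $u-z=(1-\lambda)(u-w)$. So the inequality $\T_\lambda(u,w)\le\T_\lambda(u,u)$, divided by $1-\lambda$, gives
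\[
 \beta\rw(w)\le\beta\rw(u)+C\|u-w\|_W .
\]
Thus $w$ is bounded, and tameness follows from (B6). By Lemma \ref{lem:var}, all $\Var_j((0,1),v)$ are finite for $\gamma$-almost every $v$. We fix such a $v$.

Take minimizers at $0<\lambda_1\le\lambda_2<1$. Write $\Delta u=u_1-u_2$, and likewise for the other quantities. Put $\ell_i=\sqrt{1-\lambda_i}$ and
\[
 \mathcal E^2=\lambda_1\|\Delta u\|_U^2+(1-\lambda_1)\|\Delta w\|^2 .
\]
Conditions (B3), (B5), (B6) and \eqref{eq:opt} imply
\[
 (\Delta\xi,\Delta u)\ge c\|\Delta u\|_U^2,\qquad(\Delta\xi,\Delta w)\ge c\|\Delta w\|^2,\qquad\|\Delta\xi\|\le C\|\Delta w\| .
\]
In particular $\|\Delta u\|_U\le C\|\Delta w\|$, and so $\|\Delta u\|_U\le C\mathcal E$. Next,
\[
 \Delta z=\lambda_1\Delta u+(1-\lambda_1)\Delta w+\Delta\lambda\,(u_2-w_2),\qquad|\Delta\lambda|\le2\ell_1\Delta\ell .
\]
Hence $\|\Delta z\|\le C(\mathcal E+\Delta\ell)$ and $|\Delta\lambda|\,\|\Delta\xi\|\le C\mathcal E\Delta\ell$. Adding the two variational inequalities \eqref{eq:opt}, we arrive at
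\[
 c\,\mathcal E^2-C\mathcal E\Delta\ell\le(\Delta\xi,\Delta z)\le-(\Phi'(z_1)-\Phi'(z_2),\Delta z).
\]
We apply \eqref{eq:finite} on the compact set $\bigcup_\lambda M(\lambda,v)$, with $\eps$ small enough to absorb the resulting multiple of $\mathcal E^2$. This gives
\begin{equation}\label{eq:key}
 \|\Delta u\|_U+\|\Delta z\|+\ell_1\|\Delta w\|\le C\Big(\Delta\ell+\sum_{j\le n}|(F(z_1)-F(z_2),e_j)|\Big),
\end{equation}
where $C$ and $n$ do not depend on $\lambda_1,\lambda_2$ or on the minimizers. Summed over any partition, the right-hand side is at most $C(1+\sum_{j\le n}\Var_j((0,1),v))$. Adding the endpoints changes the lengths by a finite amount.

(iv) We apply Lemma \ref{lem:nondeg} with
\[
 X=U\times W,\qquad G=F(\lambda u+(1-\lambda)w),\qquad Q=\lambda\alpha\ru(u)+(1-\lambda)\beta\rw(w).
\]
Write $L(k_u,k_w)=\lambda k_u+(1-\lambda)k_w$. Then $H=tQ_{xx}+L^*\Phi''(z)L$. The first summand is coercive and the second is compact, so $H$ is Fredholm. If $Hk=0$ and $G_xk=F'(z)Lk=0$, then $Lk=0$, so $Q_{xx}k=0$ and $k=0$. In the same way, the lemma applies to the two end problems, regarded as constant families on $W$ and on $U$. By the Borel statement in Lemma \ref{lem:var} and Fubini's theorem, the conclusion of (ii) also holds for almost every $(t,v)$. We fix a pair with all these properties and write $\alpha,\beta$ for $t\alpha,t\beta$.

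For $\xi\in W$, let $P_U(\xi)$ minimize $\alpha\ru(u)-(\xi,u)_W$ and let $P_W(\xi)$ minimize $\beta\rw(w)-(\xi,w)_W$. The first map is the Ritz projection of \cite{MV}, written in the dual variable. By the inverse function theorem, $P_U:W\to U$ and $P_W:W\to W$ are $C^1$. For every $\lambda\in[0,1]$, the components present in a minimizer satisfy
\begin{equation}\label{eq:ritz}
 u=P_U(-\Phi'(z)),\qquad w=P_W(-\Phi'(z)).
\end{equation}
So $(\lambda,z)$ is a zero of the $C^1$ map
\[
 \Psi:\RR\times W\to W,\qquad\Psi(\lambda,z)=z-\lambda P_U(-\Phi'(z))-(1-\lambda)P_W(-\Phi'(z)).
\]
The derivative $\Psi_z$ is the identity plus a compact operator. Suppose that $\Psi_zh=0$ at a minimizer, and put $k_u=-P_U'\Phi''(z)h$ and $k_w=-P_W'\Phi''(z)h$. Then $h=\lambda k_u+(1-\lambda)k_w$. Moreover $(k_u,k_w)$, without the absent component if $\lambda\in\{0,1\}$, lies in the kernel of the Hessian of $\T_\lambda$. Hence $h=0$, and $\Psi_z$ is invertible.

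Near each minimizer, the zeros of $\Psi$ thus form a single $C^1$ curve parametrized by $\lambda$. Fix $\lambda\in[0,1]$ and one side of it. By (ii), all minimizers for nearby parameters on that side are close to the same one-sided limit. They therefore lie on the curve through this limit. So a punctured neighbourhood of $\lambda$ misses $\J$, and $\J$ is finite by compactness of $[0,1]$. The same curves and \eqref{eq:ritz} give the $C^1$ extensions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Only the square root rate needs an argument. Let $\lambda=1-\ell^2\ge1/2$, $v_s=v+se_j$ and $|s|\le1$. We test $\T_\lambda$ with $(u,u)$, where $u$ minimizes $\T_1$. Conversely, we test $\T_1$ with the $u$-component of a minimizer of $\T_\lambda$. The bounds from the proof of tameness give $|m(\lambda,v_s)-m(1,v_s)|\le C\ell^2$. Using the minimizers for $v$ as competitors for $v_{\pm s}$, we obtain
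\[
 m(1,v_s)+m(1,v_{-s})-2m(1,v)\le2s\,(F(u_\alpha)-F(z(\lambda)),e_j)+2s^2+C\ell^2 .
\]
A convex function of one variable is twice differentiable almost everywhere. So the left-hand side is $O(s^2)$ as $s\to0$, for all $j$ and all $v$ outside a $\gamma$-null Borel set. Taking $s=\pm\ell$ gives $(F(u_\alpha)-F(z(\lambda)),e_j)=O(\ell)$. It remains to let $\lambda_2\to1$ in \eqref{eq:key}.
\end{proof}

\begin{remark}\label{rem:nonconvex}
In (i) and (ii), convexity of $\ru$ was used only for weak lower semicontinuity and to recover $(u,w)$ from $z$. If $\ru$ is non-convex but weakly sequentially lower semicontinuous, both statements remain true for $z$, with weak limits. So does the first assertion of Corollary \ref{cor:rate}.
\end{remark}

\section{Sharpness of the assumptions}\label{sec:sharp}

All examples have the same form. Given a map $f:X\to Y$ between Hilbert spaces, put
\[
 \D(F)=W=\RR\times X,\qquad U=\RR\times\{0\},\qquad V=\RR\times Y,\qquad F(a,x)=(a,f(x)).
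\]
Let $\rw$ and $\ru$ be the squared norms of $W$ and $U$, and let $\alpha>0$ and $0<\beta<1$. For $\lambda<1$, problem \eqref{eq:family} splits into a strictly convex problem for the first coordinates and the minimization of
\[
 \psi_s(x)=\|f(x)-y\|^2+s\|x\|^2,\qquad s=\frac{\beta}{1-\lambda}\in[\beta,\infty).
\]
Here $x$ and $y$ are the second components of $z$ and $v$.

\begin{remark}\label{rem:simple}
Three examples with $X=\RR$ explain the form of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] Injectivity cannot be omitted. For $f(x)=x^2$ and any $y>1$ there are two minimizers whenever $s<2y$.
\item[(b)] Some data must be excluded. For $f(x)=(x,x^2)$ and $y=(0,2)$ there are two minimizers whenever $s<3$.
\item[(c)] The set $\J$ can be non-empty for an open set of data. Let $f=\sinh$ and $y>12$. Comparison with $x=\operatorname{arsinh}y$ shows that the minimizers exceed $2$ for $s=1$. They tend to $0$ as $s\to\infty$. The point $2$ is never a minimizer, because $\psi_s'(2)=0$ implies
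\[
 \tfrac12\psi_s''(2)=\cosh^22-(y-\sinh2)(\sinh2-\tfrac12\cosh2)<0 .
\]
So no path is continuous, and $\J\neq\emptyset$ by Theorem \ref{thm:main}(i).
\end{enumerate}
\end{remark}

\begin{theorem}[smoothness thresholds]\label{thm:sharp}
In each of the following statements the failure occurs on a non-empty open set of data, for all $\alpha>0$ and $0<\beta<1$.
\begin{enumerate}
\item[(a)] There is a problem that satisfies the hypotheses of Theorem \ref{thm:main}(iii), except that $F$ is only $C^{1,1}$, for which $z$ has infinite length along every path.
\item[(b)] For each $\theta\in(0,1)$ there is a problem that satisfies the hypotheses of Theorem \ref{thm:main}(iv), except that $F''$ is only locally $\theta$-H\"older, for which $\J$ is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $X=\ell^2$, with coordinates $x_0,x_1,\dots$, and let $\eps_j=2^{-j}$. Choose a smooth even $\varphi:\RR\to[0,1]$ with compact support, $\varphi=0$ on $[-1,1]$ and $\varphi(2)=1$. Choose a smooth $b:\RR\to[-1,1]$ with $b(\tau)=\sign\tau$ for $|\tau|\ge1$. Put
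\[
 G_1(x)=\sum_{j\ge1}\eps_j^2\,\varphi(x_j/\eps_j),\qquad
 G_2(x)=\sum_{j\ge1}\eps_j^5\cos(x_0/\eps_j^2)\,b(x_j/\eps_j),
\]
\[
 f(x)=\big(x_0,\,G_1(x),\,G_2(x),\,(\eps_j^6x_j)_{j\ge1}\big)\in\RR^3\times\ell^2 .
\]
The series converge uniformly and the last component is a compact linear map, so $f$ is strongly continuous. The gradient $(\eps_j\varphi'(x_j/\eps_j))_j$ of $G_1$ is Lipschitz, and the second derivatives of the terms of $G_2$ are $O(\eps_j)$. Thus $f\in C^{1,1}$. The first and last components make $f$ and all $f'(x)$ injective. Note that $0\le G_1\le\frac13$, $|G_2|\le\frac1{31}$ and $|\partial_0G_2|\le\frac17$.

Let $y=(y^0,y^1,y^2,y')$ with $y^0>1$, $y^1>10$, $1<y^2<2$ and $\|y'\|<1$. Let $x$ minimize $\psi_s$ for some $s\in(1,2)$. Such minimizers are bounded uniformly in $s$.

Suppose that $|x_j|\le\eps_j$ for some $j\ge1$. Replacing $x_j$ by $2\eps_j$ lowers $(y^1-G_1)^2$ by more than $19\eps_j^2$ and raises the other terms by less than $10\eps_j^2$ in total. Hence
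\begin{equation}\label{eq:wells}
 |x_j|>\eps_j\qquad\text{for all }j\ge1 .
\end{equation}
Suppose next that $\cos(x_0/\eps_j^2)\sign x_j\le-\frac12$. Replacing $x_j$ by $-x_j$ lowers $(y^2-G_2)^2$ by at least $\eps_j^5$ and changes the other terms by $O(\eps_j^6)$. So for all large $j$, uniformly in $s$,
\begin{equation}\label{eq:sign}
 \cos(x_0/\eps_j^2)\sign x_j>-\tfrac12 .
\end{equation}
Finally, stationarity in $x_0$ reads
\begin{equation}\label{eq:clock}
 (1+s)x_0-y^0=(y^2-G_2(x))\,\partial_0G_2(x),
\end{equation}
and this implies $x_0>0$.

Assume that a choice of minimizers $x(s)$ is differentiable at some $s_0\in(1,2)$. If $x_0'(s_0)\ne0$, then for large $j$ there are $s_\pm=s_0+O(\eps_j^2)$ with $\pm\cos(x_0(s_\pm)/\eps_j^2)\ge\frac12$. By \eqref{eq:wells} and \eqref{eq:sign}, $\|x(s_+)-x(s_-)\|\ge2\eps_j$. Differentiability, however, makes this distance $O(\eps_j^2)$.

Now let $x_0'(s_0)=0$. By \eqref{eq:wells}, the right-hand side of \eqref{eq:clock} depends only on $x_0$ and the signs of the $x_j$. The signs of $x_j(s)$ and $x_j(s_0)$ can differ only if $\eps_j\le C|s-s_0|$. So the right-hand side changes by
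\[
 O(|x_0(s)-x_0(s_0)|)+O(|s-s_0|^3)=o(|s-s_0|).
\]
The left-hand side has derivative $x_0(s_0)>0$, which is again a contradiction.

Thus $x(s)$ is nowhere differentiable on $(1,2)$. A function of finite length with values in a Hilbert space is differentiable almost everywhere \cite{Cla}, so the length is infinite.

(b) Let $K\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\theta}$. Let $g$ be its Cantor function, extended by $0$ and $1$; it is $\theta$-H\"older. Put $d=\dist(\cdot,K)$. Every interval contains a subinterval of proportional length that misses $K$, and therefore
\[
 \int_\eta^{\eta'}(\eta'-\tau)\,d(\tau)^\theta\,\mathrm d\tau\ge c|\eta'-\eta|^{2+\theta}\qquad\text{for all }\eta,\eta'\in\RR .
\]
For a large constant $a$, the function $\kappa=a\,d^\theta-1-g$ thus satisfies
\begin{equation}\label{eq:osc}
 \int_\eta^{\eta'}(\eta'-\tau)(\kappa(\tau)-\kappa(\eta))\,\mathrm d\tau>0\qquad\text{for all }\eta\in K,\ \eta'\ne\eta .
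\end{equation}
Moreover, $\kappa\ge1$ outside a compact interval $I_0\supset[0,1]$.

Let $\varrho''=\kappa$, with $\varrho'(0)$ so large that $\varrho'>0$ on $I_0$ and $1+\varrho'(1)/2<\varrho'(0)$. Then $\varrho'$ has exactly one zero $\eta_0$. It lies to the left of $I_0$, where $\varrho$ is smooth and $\varrho''\ge1$. Normalize by $\varrho(\eta_0)=0$. The function $\sign(\eta-\eta_0)\sqrt{\varrho(\eta)}$ is a locally $C^{2,\theta}$ diffeomorphism of $\RR$. Let $f$ be its inverse, which has the same regularity. In the variable $\eta=f(x)$ we have $\psi_s=(\eta-y)^2+s\varrho(\eta)$.

On $[0,1]$ define the continuous functions
\[
 \hat s(\eta)=\frac2{1+g(\eta)}\in[1,2],\qquad\hat y(\eta)=\eta+\tfrac12\hat s(\eta)\varrho'(\eta).
\]
We have $\hat y(1)<\hat y(0)$, while $\hat y'=a\,d^\theta/(1+g)>0$ on every gap of $K$. Take any $y\in(\hat y(1),\hat y(0))$ and let $\eta_*$ be the largest solution of $\hat y(\eta)=y$. Then $\hat y<y$ on $(\eta_*,1]$. Since $\hat y$ increases on gaps, $K$ accumulates at $\eta_*$ from the right. In particular $\eta_*\in K$.

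For $s_*=\hat s(\eta_*)$ we have $\psi_{s_*}'(\eta_*)=0$ and $\psi_{s_*}''=s_*(\kappa-\kappa(\eta_*))$. By \eqref{eq:osc}, $\eta_*$ is the unique minimizer of $\psi_{s_*}$. On the other hand, no $\eta\in K\cap(\eta_*,1]$ minimizes any $\psi_s$. Indeed, $\psi_s''(\eta)\ge0$ gives $s\le\hat s(\eta)$, and then $\psi_s'(\eta)=0$ gives $y\le\hat y(\eta)$, which is false.

If $\J$ were finite, the minimizer $\eta(s)$ would be continuous near $s_*$, by Theorem \ref{thm:main}(i). It would be injective there, since $s=2(y-\eta)/\varrho'(\eta)$. Its range would then contain a neighbourhood of $\eta_*$ and hence a point of $K\cap(\eta_*,1]$. This is impossible.
\end{proof}

\subsection{State of the art of generic minimization}\label{sec:sota}

For a single problem, generic well-posedness through differentiability of the value function is classical, see Ekeland and Lebourg \cite{EL}. Cox \cite{Cox} proves almost sure uniqueness for random non-convex objectives. Combined with Fubini's theorem, results of the latter kind give uniqueness for almost every value of a parameter. A statement of this type for finite-dimensional families appears in \cite{JTKH}. It does not control the path near the exceptional parameters.

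In \cite{CH}, Christof and Hafemeyer show that tracking problems with a non-affine operator have targets with several minimizers. Fornasier, Klemenc and Scagliotti \cite{FKS} revisit and extend the fact that all minimizers share the same value of the penalty, for all but countably many regularization parameters. The minimizers themselves may still differ. Bungert and Burger \cite{BB} study the regularity of solution paths for linear operators and convex penalties.

Jongen, Jonker and Twilt \cite{JJT} describe the critical sets of generic smooth one-parameter families in finite dimensions. There, genericity refers to the space of all problem functions. Generic semi-algebraic families are considered in \cite{BLPV}.

Degenerate minimizers correspond to optimal conjugate points of Hamilton--Jacobi equations. Their size is estimated by Sard-type and transversality arguments in \cite{CMS,MM,BMN}. From this theory we took the plan of Lemma \ref{lem:nondeg}: the Hessian is monotone along a characteristic, and at a minimizer its kernel is tangent to the conjugate locus. The class $C^{2,1}$ also appears in the theorem of Li and Nirenberg \cite{LN} on the finite measure of the cut locus.

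\subsubsection{Contributions}

Part (i) of Theorem \ref{thm:main} is a routine extension of \cite{MV}. To our knowledge, parts (ii)--(iv) and the two thresholds do not follow from the works above. The principal new statement is (iii). It bounds the length of the whole path in the norm of an infinite-dimensional space, and it allows a non-smooth penalty and an active constraint. Only the datum is generic, and no non-degeneracy of the minimizers is used.

\section{Magnetic induction tomography}\label{sec:mit}

We use the model of \cite{MV}. Let $\Omega\subset\RR^2$ be a bounded domain with smooth boundary $\Gamma$. Put $W=L^2(\Omega)$ and $\D(F)=\{\sigma\in W:\sigma\ge\sigma_{\min}\}$, where $\sigma_{\min}>0$. Complex data spaces are regarded as real Hilbert spaces.

\subsection{Forward problem}

Let $\omega>0$, and let the permeability $\mu$ lie between two positive constants. For an excitation $g\in L^2(\Gamma)$, the complex potential $A\in H^1(\Omega)$ solves
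\begin{equation}\label{eq:mit}
 (\mu^{-1}\nabla A,\nabla\phi)+(i\omega\sigma A,\phi)=(g,\phi)_\Gamma\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
The impedance map is $\Lambda(\sigma)g=A|_\Gamma$.

\begin{lemma}[impedance map]\label{lem:mit}
The map $\Lambda$, with values in the bounded operators on $L^2(\Gamma)$, is strongly continuous and $C^\infty$ on an open neighbourhood of $\D(F)$.
\end{lemma}

\begin{proof}
Let $\mathcal A(\sigma)$ be the operator from $H^1(\Omega)$ to its antidual defined by the left-hand side of \eqref{eq:mit}. It is affine in $\sigma$. Since $H^1(\Omega)$ is compactly embedded in $L^4(\Omega)$, the products $A\bar\phi$ of elements of its unit ball form a relatively compact subset of $L^2(\Omega)$. Hence $\sigma_k\wto\sigma$ implies $\mathcal A(\sigma_k)\to\mathcal A(\sigma)$ in operator norm. By the Lax--Milgram theorem, $\mathcal A(\sigma)$ is invertible for $\sigma\in\D(F)$. The invertible operators form an open set, on which inversion is smooth.
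\end{proof}

\subsection{Inverse problem}

We consider two kinds of data.
\begin{enumerate}
\item[(D1)] \emph{Complete boundary data.} Here $\mu$ is constant, $(g_j)$ is an orthonormal basis of $L^2(\Gamma)$, and $F(\sigma)=(2^{-j}\Lambda(\sigma)g_j)_{j\ge1}\in\ell^2(L^2(\Gamma))$.
\item[(D2)] \emph{Finitely many excitations and an a priori guess.} For a fixed $\eps>0$,
\[
 F(\sigma)=(\Lambda(\sigma)g_1,\dots,\Lambda(\sigma)g_N,\eps\sigma)\in L^2(\Gamma)^N\times H^{-1}(\Omega).
\]
This adds $\eps^2\|\sigma-\sigma_*\|_{H^{-1}}^2$ to the fidelity term. The guess $\sigma_*$ is part of the datum.
\end{enumerate}
In case (D1) we use the uniqueness theorem of Bl{\aa}sten, Tzou and Wang \cite[Theorem 2.1]{BTW}. It concerns potentials $q_1,q_2\in L^p(\Omega)$, $p>4/3$, such that $0$ is not a Dirichlet eigenvalue of $\Delta+q_1$ or $\Delta+q_2$. If their Dirichlet-to-Neumann maps agree, then $q_1=q_2$.

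\begin{theorem}[continuation for MIT]\label{thm:mit}
Let $\rw=\|\cdot\|_{L^2}^2$ and $\alpha,\beta>0$. Each of the following holds for almost every datum.
\begin{enumerate}
\item[(a)] Let $\ru=\|\cdot\|_{BV}^2$, with data (D1) or (D2). Then the conclusions of Theorem \ref{thm:main}(ii) hold.
\item[(b)] Let $\ru=\|\cdot\|_{BV}^2$ on functions that take only two given values $\sigma_1,\sigma_2\ge\sigma_{\min}$, and $\ru=\infty$ otherwise, with data (D1) or (D2). Then the conductivity $z(\lambda)$ is unique for all but countably many $\lambda$. As $\lambda\to1$, its two-valued component $u(\lambda)$ converges to the unique minimizer of \eqref{eq:tikh} in $L^2(\Omega)$, and the total variations converge as well.
\item[(c)] Let $\ru=\|\cdot\|_{BV}^2+\eps\|\cdot\|_{L^2}^2$ on $\D(F)$, and $\ru=\infty$ otherwise, with data (D2). Then $u$ and $z$ have finite length in $L^2(\Omega)$, and $\|u(\lambda)-u_\alpha\|_{L^2}=O(\sqrt{1-\lambda})$.
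\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:mit} and the compact embedding $L^2(\Omega)\subset H^{-1}(\Omega)$, both operators $F$ are smooth and strongly continuous near $\D(F)$. In case (D2), the last component makes $F$ and $F'(\sigma)$ injective.

In case (D1), $A$ solves $(\Delta+q)A=0$ with $q=-i\omega\mu\sigma\in L^2(\Omega)$. Testing with $A$ and taking imaginary parts shows that $0$ is not a Dirichlet eigenvalue. By density, $F(\sigma)$ determines the Neumann-to-Dirichlet map on $H^{-1/2}(\Gamma)$, and hence its inverse. So $F$ is injective by \cite{BTW}.

In two dimensions $BV(\Omega)$ embeds continuously in $L^2(\Omega)$ and compactly in $L^1(\Omega)$, and its norm is lower semicontinuous in $L^1(\Omega)$ \cite{EG}. All three penalties therefore have at least quadratic growth in $W$ and are weakly sequentially lower semicontinuous. Part (a) follows from Theorem \ref{thm:main}(ii). Part (b) follows from Remark \ref{rem:nonconvex}, since a sequence of two-valued functions that is bounded in $BV(\Omega)$ is relatively compact in $L^2(\Omega)$. In (c), conditions (B5) and (B6) hold with $U=W$, so Theorem \ref{thm:main}(iii) and Corollary \ref{cor:rate} apply.
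\end{proof}

\section{Conclusions}

For an injective forward operator and almost every datum, the continuation \eqref{eq:family} can be analysed without assuming uniqueness. Under (B1)--(B4) the path of global minimizers has at most countably many jumps. With (B5) and (B6) the reconstructions have finite length. With (B7) as well, and for almost every scaling of the regularization parameters, the path is piecewise $C^1$. The smoothness of $F$ required for the last two conclusions cannot be lowered to $C^{1,1}$ and $C^{2,\theta}$, $\theta<1$, respectively.

These results describe the global minimizers. They do not prove global convergence of the gradient-based algorithm of \cite{MV}. By Remark \ref{rem:simple}(c), jumps can persist under all small changes of the data, so an algorithm that tracks the global minimizer must be able to change branch. Detecting these jumps numerically is a natural next step.

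\end{document}
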